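\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Rm}{R_{n,max}^{noisy}}
\newcommand{\RLE}{\bar R_n^{LE}}
\newcommand{\Low}{\mathcal{L}}
\newcommand{\Fs}{\mathcal{F}}

\title{A Tighter Bound and Conditions for Exact Computation of the Linear Feedback Rate of Noisy Feedback Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the largest $n$-block rate of the Cover-Pombra linear scheme on a Gaussian channel whose feedback link adds Gaussian noise. Li and Elia bounded this rate from above by a convex optimization problem. We first give a convex upper bound that removes an explicit fraction of their gap on every channel, and is strictly smaller whenever their bound exceeds the nonfeedback capacity. We then show that convex optimization gives the rate exactly under each of three explicit conditions: high power, feedback noise that exceeds the forward noise by a factor of order $\log^2 n$, or low power with moderately strong feedback noise. For first order moving average noise and white feedback noise that is not too weak, we find the limiting rate in closed form. Finally, we show that for general covariances it is NP-hard to compute the rate to exponentially small error.
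\end{abstract}

\section{Introduction}
With ideal feedback, the $n$-block capacity of a colored Gaussian channel is attained by the linear scheme of Cover and Pombra \cite{CP}, and it is the value of a convex problem \cite{VBW}. Much is also known about its stationary limit \cite{Kim,SKH,FS}. When the feedback is noisy, even the optimization over linear schemes is not convex as it stands. Work on that optimization follows two lines. One line sends a single symbol and optimizes the received signal-to-noise ratio or the estimation error \cite{CL11,ALB,MVK,Nam}. The other, to which this paper belongs, studies the largest information rate $\Rm(P)$. Chance and Love \cite{CL10} gave bounds on this rate. Li and Elia \cite{LE} obtained convex upper and lower bounds, and later showed that their upper bound also holds for nonlinear codes \cite{LE2}. We know of no published improvement of that upper bound for general covariances.

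Here we improve \cite[Theorem 1]{LE} as follows.
\begin{enumerate}
\item For all positive definite noise covariances, a new convex problem reduces the gap to $\Rm(P)$ by an explicit fraction (Theorem \ref{thm_upper}).
\item The gap is closed completely under explicit conditions on the power and the covariances (Theorems \ref{thm_lower}--\ref{thm_lowpower}). For example, if both noises are ARMA with positive spectra, then $\Rm(P)$ is the value of a convex problem for every $n$, once $P$ exceeds a threshold independent of $n$.
\item For the moving average channel simulated in \cite{LE}, we determine $\lim_n\Rm(P)$ in closed form, provided the feedback noise is not too weak (Theorem \ref{thm_ma}).
\item Unless P$=$NP, no exact formulation for all channels can be solved in time polynomial in the input length and the number of correct digits (Theorem \ref{thm_hard}).
\end{enumerate}
As in \cite{LE}, the upper bounds and exact values concern the linear scheme. We do not claim them for the capacity over all codes.

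Section \ref{sec_pre} collects matrix tools, and Section \ref{sec_model} sets up the problem. Section \ref{sec_upper} gives the upper bound. Section \ref{sec_lower} gives a lower bound and the exactness results. Section \ref{sec_ex} treats the moving average channel and the hardness result, and Section \ref{sec_con} concludes.

Notations: Logarithms are natural unless a base is shown. Inequalities between symmetric matrices are in the semidefinite order. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $s_i(\cdot)$ for the ordered singular values, $\langle A,B\rangle=\tr(A^TB)$ and $t_+=\max(t,0)$. The block length is suppressed on matrices.

\section{Technical Preliminaries}\label{sec_pre}
We use three known facts about matrices.

\begin{lemma}[\cite{Lewis}]\label{lem_lewis}
If $g:\mathbb R\to\mathbb R$ is even and convex, then $M\mapsto\sum_i g(s_i(M))$ is convex on the real matrices of any fixed size.
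\end{lemma}

\begin{lemma}[\cite{Mirsky}]\label{lem_mirsky}
For matrices of equal size, $\sum_i(s_i(M)-s_i(M'))^2\le\|M-M'\|_F^2$.
\end{lemma}

\begin{definition}
For a square matrix $M$, let $\Low(M)$ be its strictly lower triangular part. Let $\|M\|_S$ be the largest of its absolute row sums and absolute column sums.
\end{definition}

The norm $\|\cdot\|_S$ is submultiplicative and invariant under transposition. It satisfies $\|M\|\le\|M\|_S$ and $\|\Low(M)\|_S\le\|M\|_S$. In the operator norm, truncation costs a logarithm.

\begin{lemma}[cf.\ \cite{KP}]\label{lem_trunc}
For an $n\times n$ matrix, $\|\Low(M)\|\le\lceil\log_2n\rceil\,\|M\|$.
\end{lemma}
\begin{proof}
Pad $M$ with zeros to size $2^m$, where $m=\lceil\log_2 n\rceil$. Repeated halving writes $\Low(M)$ as a sum of $m$ matrices. Each consists of submatrices of $M$ on disjoint rows and disjoint columns, so each has norm at most $\|M\|$.
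\end{proof}

We also use the standard fact that, for a $C^1$ function $\ell$, the map $H\mapsto\tr\ell(H)$ on symmetric matrices has gradient $\ell'(H)$, and is concave if $\ell$ is concave.

\section{Modeling and Achievable Rate}\label{sec_model}
\subsection{Modeling}
The model is that of \cite{LE}. The channel input and output are
\[
X^n=S^n+B(W^n+V^n),\qquad Y^n=X^n+W^n .
\]
The message vector $S^n$, the forward noise $W^n$ and the feedback noise $V^n$ are independent zero-mean Gaussian vectors with covariances $K_s\ge0$, $K_w>0$ and $K_v>0$. Throughout, $B$ is strictly lower triangular and $n\ge2$. The power constraint is $\mathbb E\|X^n\|^2\le nP$, with $P>0$.

Put $K_z=K_w+K_v$ and $G=K_w+BK_z$, and let
\[
K_e=K_w-K_wK_z^{-1}K_w=(K_w^{-1}+K_v^{-1})^{-1}.
\]
The covariance of $Y^n$ given $S^n$ is
\begin{equation}\label{eq_N}
N=N(B)=(I+B)K_w(I+B)^T+BK_vB^T=K_e+GK_z^{-1}G^T .
\end{equation}
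Let $\omega_1\le\dots\le\omega_n$ be the eigenvalues of $K_w$, and let $\omega_e$ be the smallest eigenvalue of $K_e$. Write $K_w=T_wT_w^T$ and $K_v=T_vT_v^T$ with lower triangular Cholesky factors, and define
\[
J=T_v^{-1}T_w,\qquad \kappa=\sqrt{1+\|J\|^2},\qquad \mu_0=P+\tfrac1n\tr K_w .
\]
Note that $K_z\le\kappa^2K_v$.

\subsection{n-block Achievable Rate}
Following \cite{VBW,LE}, we use the output covariance $H=K_s+N(B)$ as a variable. The input energy is
\[
p(H,B)=\tr(K_s+BK_zB^T)=\tr H-\tr K_w-2\tr(BK_w).
\]
The feasible set $\Fs=\{(H,B):H\ge N(B),\ p(H,B)\le nP\}$ is convex and compact. The largest value of $\frac1nI(S^n;Y^n)$ is
\begin{equation}\label{eq_R}
\Rm(P)=\max_{\Fs}\frac{f(H,B)}{2n},\qquad f(H,B)=\log\det H-\log\det N(B).
\end{equation}
Restricting to $B=0$ gives the nonfeedback capacity $C_n^{open}(P)$. The bound of \cite[Theorem 1]{LE} is
\begin{equation}\label{eq_LE}
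\RLE=\max_{\Fs}\frac{u(H,B)}{2n},\qquad u(H,B)=\log\det(H-BK_vB^T)-\log\det K_w .
\end{equation}
For $H\ge N$ we write $\Gamma=N^{-1}-H^{-1}\ge0$.

\begin{lemma}\label{lem_gap}
If $H\ge N(B)$, then $f\le u$, with equality only if $\Gamma B=0$.
\end{lemma}
\begin{proof}
Since $\det(N-BK_vB^T)=\det K_w$, we have
\[
u-f=\log\det(I-T_v^TB^TH^{-1}BT_v)-\log\det(I-T_v^TB^TN^{-1}BT_v).
\]
Both matrices are positive definite, and their difference is $T_v^TB^T\Gamma BT_v\ge0$.
\end{proof}

\begin{lemma}\label{lem_kkt}
At every maximizer of \eqref{eq_R} we have $p=nP$, and there is a $\mu>0$ such that $K_s=(\mu I-N)_+$ and
\begin{equation}\label{eq_kkt}
\Low\big(\Gamma G+\mu^{-1}BK_z\big)=0 .
\end{equation}
\end{lemma}
\begin{proof}
The optimal rate is positive, so $K_s\ne0$. For the optimal $B$, the matrix $K_s$ must water-fill $N$ with all the remaining energy. This gives $p=nP$ and the level $\mu$.

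Write $K_s=FF^T$ and regard $(F,B)$ as the variables. The only constraint is $\|F\|_F^2+\tr(BK_zB^T)\le nP$, and its gradient is nonzero. Hence there is a multiplier $\lambda'$ with
\[
H^{-1}F=\lambda'F,\qquad \Low\big((H^{-1}-N^{-1})G\big)=\lambda'\Low(BK_z).
\]
On the range of $F$ the matrix $H$ acts as $\mu I$, so $\lambda'=1/\mu$.
\end{proof}

\section{An Upper Bound on $\Rm(P)$}\label{sec_upper}
Problem \eqref{eq_LE} is convex, and $p(K_w,0)=0<nP$. So its power constraint has a Lagrange multiplier $\lambda\ge0$, that is,
\begin{equation}\label{eq_mult}
u+\lambda(nP-p)\le2n\RLE\qquad\text{whenever }H\ge N(B).
\end{equation}
The left side has spare curvature in $B$. We use it to absorb a share of the nonconcave objective $f$. Offsetting nonconvexity by a quadratic term is a familiar device in global optimization \cite{MF}.

\begin{theorem}\label{thm_upper}
Let
\[
\tau=\frac{\lambda\omega_e}{\lambda\omega_e+1+\kappa^2/8},
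\]
and substitute $H=\tilde H+BK_vB^T$ in $f$, $u$ and $p$. Then
\begin{equation}\label{eq_up}
\begin{split}
\underset{\tilde H,\,B}{\rm maximize}&\quad\frac1{2n}\Big[\tau f+(1-\tau)\big(u+\lambda(nP-p)\big)\Big]\\
\text{\rm subject to}&\quad \tilde H\ge(I+B)K_w(I+B)^T,\quad p\le nP,\quad B=\Low(B)
\end{split}
\end{equation}
is a convex optimization problem. Its value $\bar R_n$ satisfies
\begin{equation}\label{eq_frac}
0\le\bar R_n-\Rm(P)\le(1-\tau)\big(\RLE-\Rm(P)\big).
\end{equation}
Moreover, $\lambda\ge1/(2\mu_0)$, and $\bar R_n<\RLE$ whenever $\RLE>C_n^{open}(P)$.
\end{theorem}
\begin{proof}
The constraints describe $\Fs$ in the new variables, and they are convex in $(\tilde H,B)$. Take a segment in this set along which $B$ has direction $\Delta$, and put $q=\tr(\Delta K_v\Delta^T)$. Primes denote derivatives along the segment. We have $u''\le0$ and $p''=2q$. Since $H\ge N\ge K_e$,
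\[
(\log\det H)''\le\tr(H^{-1}H'')\le 2q/\omega_e .
\]
By \eqref{eq_N}, $\log\det N=\log\det K_e+\sum_i\log(1+s_i^2)$, where the $s_i$ are the singular values of $K_e^{-1/2}GK_z^{-1/2}$. This matrix is affine in $B$. The function $\log(1+s^2)+s^2/8$ is even and convex, so Lemma \ref{lem_lewis} gives
\[
-(\log\det N)''\le\tfrac14\tr(K_e^{-1}\Delta K_z\Delta^T)\le\kappa^2q/(4\omega_e).
\]
The bracket in \eqref{eq_up} therefore has second derivative at most
\[
2q\big[\tau(1+\kappa^2/8)/\omega_e-(1-\tau)\lambda\big]=0,
\]
which proves concavity.

On $\Fs$ the bracket is at least $f$, by Lemma \ref{lem_gap}. By \eqref{eq_mult} it is at most $2n[\tau\Rm(P)+(1-\tau)\RLE]$. This proves \eqref{eq_frac}.

A maximizer of \eqref{eq_LE} attains equality in \eqref{eq_mult}. Replacing its $H$ by $H+tI$ and letting $t\downarrow0$ gives $\tr\tilde H^{-1}\le n\lambda$. Also $\tr\tilde H\le\mathbb E\|X^n+W^n\|^2\le2n\mu_0$. Since $\tr\tilde H\cdot\tr\tilde H^{-1}\ge n^2$, we get $\lambda\ge1/(2\mu_0)$. In particular $\tau>0$.

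Finally, suppose $\bar R_n=\RLE$. Then $\RLE=\Rm(P)$ by \eqref{eq_frac}. So $u=f$ at a maximizer of \eqref{eq_R}, and $\Gamma B=0$ by Lemma \ref{lem_gap}. The inner product of \eqref{eq_kkt} with $B$ now gives $\tr(BK_zB^T)=0$. Thus $B=0$ and $\RLE=C_n^{open}(P)$.
\end{proof}

\begin{remark}
The resulting lower bound on $\tau$ involves only $\mu_0$, $\omega_e$ and $\kappa$, and not the block length itself. It can be numerically small. The proof also shows that the bound of \cite{LE} is never exact when linear feedback increases the rate.
\end{remark}

\section{A Lower Bound on $\Rm(P)$ and Exact Values}\label{sec_lower}
We now show that $f$ is concave for encoders of small gain, and we control it for encoders of large gain. Define
\[
A=T_w^{-1}BT_v,\qquad \rho(B)=\kappa\|A\|,\qquad \varphi(B)=\log\det N(B).
\]
The map $B\mapsto A$ is a linear bijection of the strictly lower triangular matrices. Introduce the $n\times2n$ matrices $\Xi=[\,J\ \ I\,]$ and $\Phi=[\,I\ \ 0\,]+A\Xi$. Then $\|\Xi\|=\kappa$ and
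\[
\hat N:=T_w^{-1}NT_w^{-T}=(I+AJ)(I+AJ)^T+AA^T=\Phi\Phi^T .
\]
In particular, $\rho(B)\le1/10$ implies $0.81I\le\hat N\le1.21I$.

\begin{lemma}\label{lem_key}
Let $\rho_0=\rho(B_0)\le1/10$, and put
\[
\mathcal E(B)=\varphi(B)-\varphi(B_0)-\langle\nabla\varphi(B_0),B-B_0\rangle .
\]
\begin{enumerate}
\item[(i)] If $\rho(B)\le1/10$, then $\mathcal E(B)\ge0$.
\item[(ii)] For every $B$ and every $H\ge N(B)$, with eigenvalues $\eta_i$,
\[
\mathcal E(B)\ge-\frac25\sum_i\Big(\frac{9\rho_0^2\eta_i}{\omega_1}-1\Big)_+ .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
A subscript $0$ refers to $B_0$. Let $\Delta=A-A_0$ and $\Pi=A^T\hat N^{-1}A$. Triangularity gives $\det(\hat N-AA^T)=1$, and therefore
\[
\varphi(B)=\log\det K_w-\log\det(I-\Pi).
\]
By convexity of $-\log\det$,
\begin{equation}\label{eq_k1}
\varphi(B)-\varphi(B_0)\ge\tr\big(\Omega(\Pi-\Pi_0)\big),\qquad\Omega=(I-\Pi_0)^{-1}.
\end{equation}

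Let $M=\hat N_0^{-1}A_0$ and $E=A-\hat NM$. Completing the square gives
\[
\Pi=A^TM+M^TA-M^T\hat NM+E^T\hat N^{-1}E,
\]
and $E=0$ when $A=A_0$. The part of $\hat N$ that is quadratic in $\Delta$ is $\Delta\Xi\Xi^T\Delta^T$. Put
\[
x=\|\hat N^{-1/2}\Delta\|_F,\qquad y=\|\Xi^T\Delta^TM\|_F .
\]
Since $\Omega\ge I$, inequality \eqref{eq_k1} yields
\[
\varphi(B)-\varphi(B_0)\ge l(\Delta)+\|\hat N^{-1/2}E\|_F^2-\|\Omega\|y^2
\]
for a linear functional $l$. This holds for every strictly lower triangular $\Delta$, and $y^2=O(\|\Delta\|_F^2)$. Hence $l$ is the derivative of $\varphi$ at $B_0$, and
\begin{equation}\label{eq_k2}
\mathcal E(B)\ge\|\hat N^{-1/2}E\|_F^2-\|\Omega\|y^2 .
\end{equation}

From $\hat N_0\ge0.81I$ and $\|A_0\|=\rho_0/\kappa$ we get
\[
\|\Phi_0^TM\|=\|\Pi_0\|^{1/2}\le\frac1{9\kappa},\qquad
\|\Omega\|\le\frac{81}{80},\qquad
y\le\frac{\rho_0\|\Delta\|_F}{0.81}.
\]
Next, $\hat N-\hat N_0=\Delta\Xi\Phi_0^T+\Phi\Xi^T\Delta^T$, so
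\[
E=\Delta(I-\Xi\Phi_0^TM)-\Phi\,\Xi^T\Delta^TM .
\]
Since $\|\hat N^{-1/2}\Phi\|=1$, it follows that $\|\hat N^{-1/2}E\|_F+y\ge8x/9$. Thus $\|\hat N^{-1/2}E\|_F^2\ge\frac{32}{81}x^2-y^2$, and \eqref{eq_k2} gives
\begin{equation}\label{eq_k3}
\mathcal E(B)\ge\frac{32}{81}x^2-\frac{161}{80}y^2\ge\frac38\tr\Big(\Delta^T\big(\hat N^{-1}-9\rho_0^2I\big)\Delta\Big).
\end{equation}

In case (i) we have $\hat N\le1.21I$, so the right side is nonnegative.

For (ii), expand the trace in an orthonormal eigenbasis of $\hat N$. An eigenpair $(\nu,\xi)$ contributes a negative term only if $9\rho_0^2\nu>1$, which forces $\sqrt\nu>10/3$. As $AA^T\le\hat N$, we then have
\[
\|\Delta^T\xi\|\le\sqrt\nu+\tfrac1{10}\le1.03\sqrt\nu .
\]
So every eigenpair contributes at least $-\frac25(9\rho_0^2\nu-1)_+$. Finally, $\hat N$ has the same eigenvalues as $N^{1/2}K_w^{-1}N^{1/2}$, and this matrix is at most $H/\omega_1$.
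\end{proof}

\begin{theorem}\label{thm_lower}
The problem
\begin{equation}\label{eq_low}
\begin{split}
\underset{H,\,B}{\rm maximize}&\quad\frac1{2n}\log\det H-\frac1{2n}\log\det N(B)\\
\text{\rm subject to}&\quad H\ge N(B),\quad p(H,B)\le nP,\quad B=\Low(B),\\
&\quad \kappa\,\|T_w^{-1}BT_v\|\le1/10
\end{split}
\end{equation}
is convex. Its value $\underline R_n$ satisfies $C_n^{open}(P)\le\underline R_n\le\Rm(P)$. If a maximizer $(H_0,B_0)$ satisfies
\begin{equation}\label{eq_cert}
\rho(B_0)<1/10\qquad\text{and}\qquad13\,\rho(B_0)^2\,\|H_0\|\le\omega_1,
\end{equation}
then $\Rm(P)=\underline R_n$.
\end{theorem}
\begin{proof}
Convexity follows from Lemma \ref{lem_key}(i). The two inequalities follow by comparing feasible sets.

Assume \eqref{eq_cert}. The norm constraint is inactive and $\Fs$ is convex, so
\begin{equation}\label{eq_fo}
\tr\big(H_0^{-1}(H-H_0)\big)-\langle\nabla\varphi(B_0),B-B_0\rangle\le0\qquad\text{for all }(H,B)\in\Fs .
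\end{equation}
Let $h=\|H_0\|$. Define $\ell(t)=\log t$ for $t\le h$, and $\ell(t)=\log h+t/h-1$ for $t\ge h$. This function is concave and $C^1$. The difference $\ell(t)-\log t$ is nonnegative, and its slope is at least $2/(7h)$ for $t\ge7h/5$. Therefore
\[
\log t+\frac25\Big(\frac{5t}{7h}-1\Big)_+\le\ell(t)\qquad(t>0).
\]
By \eqref{eq_cert}, $9\rho(B_0)^2/\omega_1\le5/(7h)$. So for every $(H,B)\in\Fs$,
\begin{align*}
f(H,B)&\stackrel{(a)}{\le}\tr\ell(H)-\varphi(B_0)-\langle\nabla\varphi(B_0),B-B_0\rangle\\
&\stackrel{(b)}{\le}f(H_0,B_0)+\tr\big(H_0^{-1}(H-H_0)\big)-\langle\nabla\varphi(B_0),B-B_0\rangle\\
&\stackrel{(c)}{\le}f(H_0,B_0).
\end{align*}
Step (a) is Lemma \ref{lem_key}(ii) combined with the scalar inequality above. Step (b) is the tangent bound for $\tr\ell$ at $H_0$. Step (c) is \eqref{eq_fo}.
\end{proof}

Condition \eqref{eq_cert} can be tested on any channel after solving \eqref{eq_low}. The next theorem guarantees exactness in advance. Define
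\[
\Theta=\Low(T_w^TK_wT_v^{-T}),\qquad\gamma=\|\Theta\|_S,\qquad k=\sqrt{1+\|J\|_S^2}\ \ge\kappa .
\]

\begin{theorem}\label{thm_exact}
$\Rm(P)$ equals the value of the convex problem \eqref{eq_low} in each of the following cases.
\begin{enumerate}
\item[(i)] $K_v\ge144\lceil\log_2n\rceil^2K_w$, and $P$ is arbitrary.
\item[(ii)] $\mu_0\ge\max\{\,5\omega_n/4,\ 21k\gamma,\ 53k^2\gamma^2/\omega_1\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We show that every maximizer of \eqref{eq_R} is feasible for \eqref{eq_low}. Put $\delta=1/(12\lceil\log_2n\rceil)$, so that $K_w\le\delta^2K_v$. With $\mu$ from Lemma \ref{lem_kkt}, let $Q=\Gamma+\mu^{-1}I$. Since $H\ge\mu I$, we have $Q\ge N^{-1}$.

Equation \eqref{eq_kkt} says that $QBK_z+\Gamma K_w$ is upper triangular. Factor $Q=T_Q^TT_Q$ and $K_z=T_zT_z^T$ with $T_Q$ and $T_z$ lower triangular. Multiplying by $T_Q^{-T}$ on the left and by $T_z^{-T}$ on the right preserves upper triangularity, so
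\[
T_QBT_z=-\Low\big(T_Q^{-T}\Gamma K_wT_z^{-T}\big).
\]
We have $\Gamma Q^{-1}\Gamma\le\Gamma\le N^{-1}\le K_e^{-1}$ and
\[
K_wK_e^{-1}K_w=K_w+K_wK_v^{-1}K_w\le\delta^2K_z .
\]
Hence $\|T_Q^{-T}\Gamma K_wT_z^{-T}\|\le\delta$, and Lemma \ref{lem_trunc} gives $\|T_QBT_z\|\le1/12$. It follows that $144\,BK_zB^T\le Q^{-1}\le N$. After congruence by $T_w^{-1}$, this yields
\[
12\|A\Xi\|\le\|\Phi\|\le1+\|A\Xi\|.
\]
So $\|A\|\le\|A\Xi\|\le1/11$. As $\kappa^2\le1+1/144$, we conclude that $\rho(B)<1/10$.

(ii) We construct a maximizer of \eqref{eq_low} that satisfies \eqref{eq_cert}. Note that $\tr(BK_w)=\langle\Theta,A\rangle$. The gradient of $\varphi$ with respect to $A$ is $2\hat N^{-1}\Phi\Xi^T$. The identities
\[
\hat N^{-1}(I+AJ)=(I-\hat N^{-1}AA^T)(I+AJ)^{-T},\qquad I-J(I+AJ)^{-1}A=(I+JA)^{-1}
\]
give
\begin{equation}\label{eq_grad}
\hat N^{-1}\Phi\Xi^T=(I+AJ)^{-T}J^T+\hat N^{-1}A(I+JA)^{-T}.
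\end{equation}
The first term on the right is upper triangular.

Let $r=2\gamma/\mu_0$, so that $kr<1/10$. On the strictly lower triangular matrices with $\|A\|_S\le r$, define
\[
\mu(A)=\mu_0+\tfrac2n\langle\Theta,A\rangle,\qquad
\Psi(A)=\frac{\Theta}{\mu(A)}+\Low\big(A-\hat N^{-1}A(I+JA)^{-T}\big).
\]
On this set, $|\mu(A)-\mu_0|\le2\gamma r=r^2\mu_0\le\mu_0/100$. Also $\|\hat N-I\|_S\le0.21$ and $\|JA\|_S\le0.1$. Expanding both inverses in Neumann series gives
\[
\|\Psi(A)\|_S\le\frac{r}{1.98}+r\Big(\frac1{0.79\cdot0.9}-1\Big)\le r .
\]
By Brouwer's theorem, $\Psi$ has a fixed point $A_0$. Let $B_0$ be the corresponding encoder, and put $\mu=\mu(A_0)$ and $H_0=\mu I$.

Then $p(H_0,B_0)=nP$ and $\rho(B_0)\le kr<1/10$. Moreover $N(B_0)\le1.21\,\omega_nI\le0.99\,\mu_0I\le H_0$. So $(H_0,B_0)$ is feasible for \eqref{eq_low}. By \eqref{eq_grad} and the fixed point equation,
\[
\langle\nabla\varphi(B_0),B-B_0\rangle=\frac2\mu\tr\big((B-B_0)K_w\big).
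\]
The left side of \eqref{eq_fo} is therefore $(p(H,B)-nP)/\mu\le0$. By concavity, $(H_0,B_0)$ solves \eqref{eq_low}. Finally,
\[
13\rho(B_0)^2\mu\le13\cdot\frac{4k^2\gamma^2}{\mu_0^2}\cdot1.01\mu_0\le\frac{53k^2\gamma^2}{\mu_0}\le\omega_1,
\]
and Theorem \ref{thm_lower} applies.
\end{proof}

\begin{remark}
Suppose both noises are stationary, with exponentially decaying covariances and positive spectra. This includes all ARMA noises with positive spectra. Then case (ii) holds for all $n$ once $P$ exceeds a fixed threshold.

Indeed, if a matrix is boundedly invertible on $\ell^2$ and decays exponentially off the diagonal, then so does its inverse \cite{Jaffard}. Apply this to the direct sum of the covariance matrices of all sizes. Row $i$ of $T_w^{-1}$ is a bounded multiple of the last row of the inverse $i\times i$ covariance. So $T_w^{-1}$ and $T_w=K_wT_w^{-T}$ decay exponentially, uniformly in $n$, and the same is true of $T_v^{-1}$. Thus $k$, $\gamma$, $\omega_n$ and $1/\omega_1$ are bounded.
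\end{remark}

At low power a different convex problem is exact. It needs neither a norm constraint nor any decay of the covariances. Let $g(t)=1+\log t$ for $0<t\le1$, and $g(t)=t$ for $t\ge1$. For $\beta>0$ define
\[
d_\beta(B)=\beta n\mu_0+2\beta\tr(BK_w)-\tr g\big(\beta N(B)\big).
\]

\begin{theorem}\label{thm_lowpower}
For $\beta\ge1/(2\omega_e)$, the function $d_\beta$ is concave and $2n\Rm(P)\le\max_Bd_\beta(B)$. If
\begin{equation}\label{eq_lp}
P\le\frac1n\sum_i\big(\sqrt{2\omega_e}-\sqrt{\omega_i}\big)_+^2,
\end{equation}
then
\[
\Rm(P)=\min_{\beta\ge1/(2\omega_e)}\ \max_B\ \frac{d_\beta(B)}{2n}.
\]
\end{theorem}
\begin{proof}
Fix $B$ and maximize $f+\beta(nP-p)$ over $H\ge N$. The ordered eigenvalues of $H$ dominate those of $N$, so the maximum is attained at $H=N+(\beta^{-1}I-N)_+$. Its value is $d_\beta(B)$, which proves the upper bound.

By \eqref{eq_N}, $N=\omega_eI+CC^T$, where $C=[\,GK_z^{-1/2}\ \ (K_e-\omega_eI)^{1/2}\,]$ is affine in $B$. The function $s\mapsto g(\beta(\omega_e+s^2))$ is even and $C^1$. Its logarithmic piece lies within $s^2\le\omega_e$, where $\log(\omega_e+s^2)$ is convex. Elsewhere it is a convex quadratic. Lemma \ref{lem_lewis} shows that $d_\beta$ is concave.

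Now take a maximizer of \eqref{eq_R} and its level $\mu$ from Lemma \ref{lem_kkt}. Let $\nu_1\le\dots\le\nu_n$ be the eigenvalues of $N$. Apply Lemma \ref{lem_mirsky} to $[\,(I+B)T_w\ \ BT_v\,]$ and $[\,T_w\ \ 0\,]$, and then minimize over each $\nu_i$. This gives
\[
nP\ge\sum_i\Big[(\mu-\nu_i)_++(\sqrt{\nu_i}-\sqrt{\omega_i})^2\Big]\ge\sum_i(\sqrt\mu-\sqrt{\omega_i})_+^2 .
\]
Since $P>0$, condition \eqref{eq_lp} forces $\mu\le2\omega_e$. Choose $\beta=1/\mu$. At the maximizer we have $f=d_\beta(B)$ and $\nabla d_\beta(B)=-2(\Gamma G+\beta BK_z)$. By \eqref{eq_kkt} and concavity, $B$ maximizes $d_\beta$ over the strictly lower triangular matrices.
\end{proof}

\begin{remark}
For $K_v=\sigma I$, the range \eqref{eq_lp} is nonempty exactly when $\sigma>\omega_1$. If $W$ is stationary with a continuous positive spectrum whose minimum is below $\sigma$, then by Szeg\H{o}'s theorem the right side of \eqref{eq_lp} has a positive limit as $n\to\infty$.
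\end{remark}

\section{Examples and Discussion}\label{sec_ex}
\subsection{The First Order Moving Average Channel}
The channel simulated in \cite{LE} has $W_i=U_i+\alpha U_{i-1}$, with $U_0,U_1,\dots$ independent standard Gaussian variables, and $K_v=\sigma I$. We take $|\alpha|<1$ and $\sigma>0$. Here $\mu_0=P+1+\alpha^2$. A direct argument gives a closed form under a simple condition.

\begin{theorem}\label{thm_ma}
Let
\[
x=\frac12\Big(\mu_0+\sqrt{\mu_0^2+4\alpha^2/\sigma}\Big).
\]
If $\alpha^2/\sigma\le x$, then $\Rm(P)\le\frac12\log x$ for every $n$. If
\begin{equation}\label{eq_ma}
\frac1{\sqrt x}+\frac{|\alpha|}{\sigma x}\le\frac1{1+|\alpha|},
\end{equation}
then $\Rm(P)=\frac12\log x-O(1/n)$.
\end{theorem}
\begin{proof}
Put $a=\alpha^2/\sigma$ and $\mu=x+a/x$. Note that $x-a/x=\mu_0$ and $x>1$.

For any scheme, let $b_i=B_{i,i-1}$, with $b_1=0$. The vector $Y^{i-1}$ is a function of $(S^n,U_0,\dots,U_{i-1},V^{i-2})$. Therefore
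\[
H_{ii}\ge{\rm Var}(Y_i\mid S^n,Y^{i-1})\ge{\rm Var}(Y_i\mid S^n,U_0,\dots,U_{i-1},V^{i-2})=1+\sigma b_i^2 .
\]
Let $y_i=H_{ii}/(1+\sigma b_i^2)\ge1$. Since $\det N=\prod_i{\rm Var}(Y_i\mid S^n,Y^{i-1})$, Hadamard's inequality for $H$ gives $f\le\sum_i\log y_i$. Since $\mathbb EX_iW_i=\alpha b_i$,
\[
\mathbb EX_i^2+1+\alpha^2=y_i(1+\sigma b_i^2)-2\alpha b_i\ge y_i-a/y_i .
\]
The function $y-a/y-\mu\log y$ has derivative $(y-x)(y-a/x)/y^2$. When $a\le x$, its minimum over $y\ge1$ is at $y=x$. Hence
\[
\mu(\log y_i-\log x)\le y_i-a/y_i-\mu_0\le\mathbb EX_i^2-P .
\]
Summing over $i$ proves the upper bound.

Now assume \eqref{eq_ma}, which implies $a\le x$. Let $Z$ be the lower shift matrix and $e_1$ the first unit vector. Put $T=I+\alpha Z$ and $\xi=T^{-1}e_1$. Then $K_w=T(I+\alpha^2\xi\xi^T)T^T$ and $\|\xi\|^2\le1/(1-\alpha^2)$. Choose
\[
b=\frac{\alpha}{\sigma x},\qquad I+B=(I-bTZ)^{-1},\qquad M=(I+B)T .
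\]
Then $B=bMZ$, $\det M=1$ and $1+\sigma b^2=\mu/x$. Also
\[
N=M(I+\sigma b^2ZZ^T+\alpha^2\xi\xi^T)M^T .
\]
The smallest singular value of $M^{-1}=T^{-1}-bZ$ is at least $(1+|\alpha|)^{-1}-|b|\ge x^{-1/2}$. So $\|M\|^2\le x$, and we may take
\[
K_s=\mu I-M(I+\sigma b^2ZZ^T)M^T\ge0 .
\]
This gives $H=\mu I+\alpha^2M\xi\xi^TM^T$ and $\det N\le(\mu/x)^n/(1-\alpha^2)$. Consequently
\[
f\ge n\log x+\log(1-\alpha^2),\qquad p=nP+c_n,
\]
where $c_n=\alpha^2\|M\xi\|^2+2a/x$ is bounded in $n$.

It remains to remove the excess energy $c_n$. We have $f\le\tr(N^{-1}K_s)\le\tr K_s/\omega_e$, and $\omega_e$ is bounded away from zero. So for large $n$ we can multiply $K_s$ by $1-c_n/\tr K_s\in[0,1]$. As $f$ is concave in $K_s$ and vanishes at $K_s=0$, this lowers $f$ by at most $c_nf/\tr K_s\le c_n/\omega_e$.
\end{proof}

The plots in \cite{LE} use $P=10$ and $\alpha=0.1,\,0.5,\,0.9$. Using $x\ge\mu_0$, one checks that \eqref{eq_ma} holds for $\sigma\ge0.02$, $\sigma\ge0.13$ and $\sigma\ge0.33$, respectively.

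To compare with \eqref{eq_LE}, suppose also that $(1+|\alpha|/\sigma)^2(1+|\alpha|)^2\le\mu_0$. On $\Fs$,
\[
\tr(H-\sigma BB^T)\le n\mu_0+\sum_i(2\alpha b_i-\sigma b_i^2)\le n\mu_0+(n-1)a .
\]
Equality is attained with $B=(\alpha/\sigma)Z$ and $H-\sigma BB^T$ a multiple of $I$. Hence, as $n\to\infty$,
\[
C_n^{open}\to\tfrac12\log\mu_0,\qquad
\Rm\to\tfrac12\log\Big(\mu_0+\frac ax\Big),\qquad
\RLE\to\tfrac12\log(\mu_0+a).
\]
So at high power the bound of \cite{LE} overstates the gain from linear feedback by a factor asymptotic to $P$. For $P=10$ and $\alpha=\sigma=0.5$, it allows a gain of $0.0314$ bit, while the exact gain is $0.0028$ bit.

\subsection{Hardness for General Covariances}
The exact results above all carry conditions. Some restriction is unavoidable if the rate is to be computed efficiently to high precision.

\begin{theorem}\label{thm_hard}
Given rational $P$, $K_w$, $K_v$ and an integer $j$ in unary, it is NP-hard to compute $\Rm(P)$ within $2^{-j}$. This remains true when $K_v$ is a multiple of $I$ and $\frac12I\le K_w\le\frac32I$.
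\end{theorem}
\begin{proof}
We reduce from unweighted MAX-CUT \cite{GJS} on a graph with vertices $1,\dots,m$ and $m'$ edges. Let $n=4m+1$ and index time by $0,\dots,4m$. Vertex $v$ owns the block of times $4(v-1),\dots,4v$. A superscript $(v)$ means that indices are counted from $0$ within this block. For an encoder $B$ put $D=I-(I+B)^{-1}$, so that $B=D+D^2+\dots+D^{n-1}$. Thus $B_{ij}$ is the sum, over increasing paths from $j$ to $i$, of the products of the entries of $D$ along the path.

\emph{Step 1: three polynomials.} Define
\begin{align*}
q_0(D)&=\sum_v\big(B^{(v)}_{20}+\tfrac32B^{(v)}_{31}+B^{(v)}_{42}\big)-\|D\|_F^2,\\
q_1(D)&=\sum_v\big(\tfrac{43}8B^{(v)}_{20}-B^{(v)}_{40}\big),\\
q_2(D)&=-\sum_{\text{edges }v<v'}7^{\,v+1-v'}B_{4v'-3,\,4v-1}.
\end{align*}
Within a block write $d_i=D_{i,i-1}$. Since $B_{i+1,i-1}=D_{i+1,i-1}+d_id_{i+1}$, the first two subdiagonals of the block contribute to $q_0$ the amount
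\begin{align*}
\tfrac{17}{16}&-(D_{20}-\tfrac12)^2-(D_{31}-\tfrac34)^2-(D_{42}-\tfrac12)^2\\
&-(d_1-\tfrac12d_2)^2-\tfrac34(d_2-d_3)^2-(d_4-\tfrac12d_3)^2 .
\end{align*}
Every other entry contributes $-D_{ij}^2$. So the maximizers of $q_0$ form an affine space $\mathcal A=\{D(t):t\in\mathbb R^m\}$, on which block $v$ has $(d_1,\dots,d_4)=t_v(1,2,2,1)$. The quadratic form in $(d_1,\dots,d_4)$ has eigenvalues $0,\frac34,\frac54,2$. Hence
\[
q_0(D)\le\tfrac{17}{16}m-\tfrac34\,{\rm dist}(D,\mathcal A)^2 .
\]

On $\mathcal A$, summing over paths gives
\[
B^{(v)}_{20}=2t_v^2+\tfrac12,\qquad B^{(v)}_{40}=\pi(t_v):=4t_v^4+\tfrac{11}4t_v^2+\tfrac14 .
\]
No path of nonzero weight skips an endpoint of a block, so $B_{4v'-3,4v-1}=t_vt_{v'}\prod_{v<i<v'}\pi(t_i)$. It follows that
\[
q_1(D(t))=\tfrac{103}{16}m-4\sum_v(t_v^2-1)^2 .
\]
Since $\pi(\pm1)=7$, we also have $q_2(D(s))=2\,{\rm cut}(s)-m'$ for $s\in\{\pm1\}^m$.

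\emph{Step 2: choice of scales.} Choose $P=2^{{\rm poly}(m)}$ so that $P\ge4(1+\|B\|)^2$ for the encoders of all $D(s)$ with $s\in\{\pm1\}^m$. Let $\mathcal B$ be the set of those $D$ whose encoder satisfies $\|B\|_F^2\le2nP$. As $D=B-B^2+\cdots$, the set $\mathcal B$ and its projection onto $\mathcal A$ lie in a ball of radius $2^{{\rm poly}(m)}$. On this ball $q_1$ and $q_2$ have a Lipschitz constant $\Lambda=2^{{\rm poly}(m)}\ge1$. Put $\theta=1/(8\Lambda^2)$ and
\[
q=q_0+\theta^2q_1+\theta^3q_2=2\langle C,B\rangle-\|D\|_F^2 .
\]
This defines a strictly lower triangular rational matrix $C$ of polynomial bit length.

Given $D\in\mathcal B$, let $D(t)$ be its projection onto $\mathcal A$, and let $s$ be a sign vector nearest to $t$. Put $r_1=\|D-D(t)\|_F$ and $r_2=\|D(t)-D(s)\|_F=\sqrt{10}\,\|t-s\|$. Using $(t_v^2-1)^2\ge(t_v-s_v)^2$, we find
\[
q(D)-q(D(s))\le-\tfrac34r_1^2+2\theta^2\Lambda r_1-\tfrac25\theta^2r_2^2+\theta^3\Lambda r_2\le2\theta^4\Lambda^2=\theta^3/4 .
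\]
Thus $q\le q^*+\theta^3/4$ on $\mathcal B$, where
\[
q^*=\max_sq(D(s))=\tfrac{17}{16}m+\tfrac{103}{16}m\theta^2+\theta^3\big(2\max_s{\rm cut}(s)-m'\big).
\]

\emph{Step 3: the channel.} Let $K_v=\varepsilon I$ and $K_w=I+\varepsilon(P+1)(C+C^T)$. Then $\mu_0=P+1$. For small $\varepsilon$ we have $\frac12I\le K_w\le\frac32I$, so every feasible encoder has $D\in\mathcal B$. The power constraint reads $\tr H\le n\mu_B$, where
\[
\mu_B=\mu_0\big(1+2\varepsilon\langle C,B\rangle/n\big).
\]
Also $N=(I+B)(K_w+\varepsilon DD^T)(I+B)^T$. Let $f_0=n\log\mu_0-\log\det K_w$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{eq_h}
f-f_0\le n\log\big(1+2\varepsilon\langle C,B\rangle/n\big)-\log\det\big(I+\varepsilon D^TK_w^{-1}D\big).
\end{equation}
Equality is attained by $H=\mu_BI$ whenever $N(B)\le\mu_BI$.

By Taylor's theorem, the right side of \eqref{eq_h} differs from $\varepsilon q(D)$ by at most $\varepsilon^22^{{\rm poly}(m)}$ on $\mathcal B$, once $\varepsilon\le2^{-{\rm poly}(m)}$. Choose $\varepsilon=2^{-{\rm poly}(m)}\le\frac12$ so small that this error is at most $\varepsilon\theta^3/4$, that $\mu_B\ge\mu_0/2$ on $\mathcal B$, and that the bounds on $K_w$ hold. For the encoder of each $D(s)$ we then have $N\le2(1+\|B\|)^2I\le\mu_BI$, so equality is attainable in \eqref{eq_h}. Therefore
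\[
\big|2n\Rm(P)-f_0-\varepsilon q^*\big|\le\varepsilon\theta^3/2 .
\]
Different values of the maximum cut change $\varepsilon q^*$ by at least $2\varepsilon\theta^3$. The number $f_0$ can be computed to polynomially many digits in polynomial time. Hence an approximation of $\Rm(P)$ within $\varepsilon\theta^3/(8n)$ determines the maximum cut.
\end{proof}

\begin{remark}
The reduction uses very weak feedback noise and exponentially small error. It does not rule out efficient approximation to a fixed accuracy.
\end{remark}

\section{Conclusion}\label{sec_con}
The convex upper bound of Li and Elia on the linear feedback rate can be strictly tightened whenever it exceeds the nonfeedback capacity. Under the conditions of Theorems \ref{thm_lower}--\ref{thm_lowpower}, convex optimization gives the rate itself. Under \eqref{eq_ma}, the limiting rate of the first order moving average channel has a closed form. For general covariances, computing the rate to high precision is NP-hard. The exact linear rate of stationary channels with weak feedback noise is not determined here.

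\end{document}
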